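# A Generic Folk Theorem for Strategically Robust Linear Quadratic Dynamic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Players who guard against deviations of their opponents can end up better off than at the Nash equilibrium, even when nobody deviates. We determine how far this "free lunch" can go in finite-horizon linear quadratic games, when the penalties that set the level of robustness are time-varying matrices tailored to the game and the initial states. Let $n$ be the state dimension, $D$ the total number of inputs, and $d$ the largest number held by one player. For almost every game and $k$-dimensional subspace of initial states, a given weighted social optimum can be made the outcome of the unique subgame perfect strategically robust equilibrium, provided that $D-d\ge\min\{d+k,n\}$. Otherwise this fails on an open set. If $\min\{n,D-d\}>d$, then in almost every game almost every input sequence is such an outcome, and every player's robust cost can be brought below their Nash cost. Under a stronger dimension condition, one robust player generically suffices to implement almost any play before the last step, and no player can lower their nominal cost by deviating. In a network consensus game, scalar penalties already attain a Pareto optimum.

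## I. Introduction

Strategically robust dynamic equilibria were introduced by Velasevic, Lanzetti, and Mazumdar [1], [2] to protect the players of a dynamic game against errors in their predictions of one another. Each player optimizes against an imagined adversary, who may alter the other players' inputs at a quadratic price. The matrix that defines this price sets the player's level of robustness.

In single-agent control, protection of this kind is paid for with nominal performance. In games it need not be. The experiments in [1] show that robustness can lower the social cost. The same effect appears in static games [3], and in one charging game it numerically closes the whole gap to the social optimum [4]. The authors of [4] leave its characterization open.

Three questions arise. Does the effect require aligned objectives? Can it reach the Pareto frontier? Must somebody pay for it? The last question is prompted by the network experiment of [1], where the only robust player sees their own nominal cost rise from $2.39$ to $6.23$.

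We answer these questions by treating the penalty matrices as design variables. A robust player best responds to a feared deviation, and the penalty determines which harmful deviation is feared. If the opponents can move the state in more directions than the player can, then generically every input is a best response to some harmful deviation. The penalty also shapes how the player reacts off the equilibrium path, and hence the incentives of everybody else.

> **Contributions.** We consider finite-horizon games with time-varying matrix penalties that may depend on the game and the initial states.
>
> - We find the exact condition on the dimensions under which robustness generically implements a weighted social optimum (Theorem 1). For one initial state, it holds whenever three or more players have equally many inputs.
> - If each player has fewer inputs than the state has dimensions, and fewer than half of all inputs, almost every input sequence is implementable in almost every game. In particular, a free lunch for all players is generically available (Theorem 2).
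> - Under a stronger dimension condition, a single robust player can implement almost every input sequence up to the last step, and the resulting policies are also a Nash equilibrium of the nominal game (Theorem 3).
> - In the network game of [1], time-varying scalar penalties attain a Pareto optimum on every undirected graph without isolated nodes (Proposition 4).

**Related work:** We use the model of [1], which builds on [3], [5]. Its extension [2] treats open-loop and infinite-horizon games, and reports the free lunch empirically. The closest theorems are those of Qu et al. [6] for one-shot collaborative games. They show that strategic risk aversion raises the shared reward in quadratic aggregative games and limits free riding in symmetric finite games. Related effects are known for public goods under ambiguity [7] and model uncertainty [8]. Theorems 1–3 need no shared objective.

The use of off-path feedback to steer other players in Theorem 3 comes from the theory of incentive strategies [9], [10], and is related to the informational nonuniqueness of Nash equilibria [11]. There, the leader has to commit to the feedback law. Here it is the leader's unique subgame perfect behavior. That altered objectives can support cooperation is familiar from reputation [12] and delegation [13], and inverse game theory chooses cost matrices to produce a given equilibrium [14]. We keep all nominal costs fixed and vary only the price of deviations that never occur. Finally, Theorem 2 is an analogue for strategic robustness of the result of [15] that quantal response equilibria can rationalize any behavior.

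## II. Implementation by strategic robustness

There are $N\ge2$ players and a horizon $T\ge 1$. The state $x_t\in\mathbb R^n$ obeys
$$x_{t+1}=A_tx_t+\sum_{i=1}^N B_t^iu_t^i,\qquad u^i_t\in\mathbb R^{d_i}.\tag{1}$$
We write $D=\sum_id_i$, $d=\max_id_i$, and $B_t^{-i}=[B_t^j]_{j\ne i}$. Policies are measurable functions of the state history. The *nominal cost* of player $i$ is
$$C^i=\|x_T\|^2_{Q^i_T}+\sum_{t=0}^{T-1}\Big(\|x_t\|^2_{Q^i_t}+\|u^i_t\|^2_{R^i_t}\Big),$$
with $Q_t^i\succeq0$ and $R^i_t\succ0$. Given penalties $M^i_t\succ0$, the *robust cost* is
$$J^i=\sup_{w_0,\dots,w_{T-1}}\Big(C^i-\sum_{t=0}^{T-1}\|w_t\|^2_{M^i_t}\Big).\tag{2}$$
Inside the supremum, $B_t^{-i}w_t$ is added to (1), and all policies are evaluated along the perturbed trajectory. This is the cost of [1] with the optional direct weight on the adversary set to zero, as in the experiments there. We write $M^i=\infty$ for a player who is not robust, so that $J^i=C^i$.

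A *strategically robust dynamic equilibrium* is a policy profile at which no player can lower their own $J^i$. It is *subgame perfect* if this holds after every history.

**Example 1 (motivating).** The collaborative game of [1] has $x_{t+1}=x_t+u^1_t+u_t^2$, $x_0=1$, $T=3$, and $C^i=x_3^2+\sum_t(u^i_t)^2$. The social cost $C^1+C^2$ is about $0.185$ at the feedback Nash equilibrium, and its minimum is $2/13\approx0.154$. The experiments in [1] show that constant penalties narrow this gap.

It is convenient to describe the penalties through symmetric matrices $Z^i_t$. Put $\rho^i_t=(R_t^i)^{-1}$ and $Y^i_t=B^i_t\rho^i_tB_t^{i\top}$. Starting from $P^i_T=Q^i_T$, define
$$\begin{aligned}
\tilde P^i_t&=P^i_{t+1}+P^i_{t+1}B_t^{-i}Z^i_t(B_t^{-i})^\top P^i_{t+1},\\
\Lambda_t&=I+\textstyle\sum_iY^i_t\tilde P^i_t,\qquad F_t=\Lambda_t^{-1}A_t,\qquad K^i_t=-\rho^i_tB_t^{i\top}\tilde P^i_tF_t,\\
P^i_t&=Q^i_t+F_t^\top\big(\tilde P^i_t+\tilde P^i_tY^i_t\tilde P^i_t\big)F_t .
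\end{aligned}\tag{3}$$

**Definition 1 (admissible penalties).** Penalties are *admissible* if they arise from (3) with every $\Lambda_t$ invertible, where each player has either $Z^i=0$ and $M^i=\infty$, or
$$Z^i_t\succ0,\qquad M^i_t=(Z^i_t)^{-1}+(B_t^{-i})^\top P^i_{t+1}B_t^{-i}\qquad\text{for all }t.$$

For finite penalties, these are the hypotheses of [1, Theorem 1] after the adversaries' inputs are eliminated. The next lemma restates that theorem in the form we need. Taking all $Z_t^i=0$ gives the feedback Nash equilibrium.

**Lemma 1 (equilibrium).** *For admissible penalties, $u^i_t=K^i_tx_t$ is the unique subgame perfect strategically robust dynamic equilibrium. A transition $(x_t,u_t,x_{t+1})$ satisfying (1) is the equilibrium transition from $x_t$ if and only if*
$$R^i_tu^i_t+B_t^{i\top}\tilde P^i_tx_{t+1}=0\qquad\text{for all }i.\tag{4}$$
*Along the equilibrium path,*
$$J^i-C^i=\sum_{t=0}^{T-1}\big\|(B_t^{-i})^\top P^i_{t+1}x_{t+1}\big\|^2_{Z^i_t}.\tag{5}$$

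**Definition 2 (implementation).** Admissible penalties *implement* an input sequence from $x_0$ if this equilibrium generates the sequence from $x_0$.

For weights $\alpha_i>0$, the *$\alpha$-optimum* is the unique input sequence that minimizes $\sum_i\alpha_iC^i$. It is Pareto optimal, and equal weights give the social optimum. It is generated by the regulator
$$\begin{aligned}
F^*_t&=\Big(I+\sum_i\alpha_i^{-1}Y^i_tP^*_{t+1}\Big)^{-1}A_t,\qquad K^{*i}_t=-\alpha_i^{-1}\rho^i_tB_t^{i\top}P^*_{t+1}F^*_t,\\
P^*_t&=\sum_i\alpha_iQ^i_t+A_t^\top P^*_{t+1}F_t^*,\qquad P^*_T=\sum_i\alpha_iQ^i_T .
\end{aligned}\tag{6}$$

**Remark 1 (almost every game).** For fixed dimensions and horizon, the games with all $Q^i_t,R_t^i\succ0$ form an open subset of a Euclidean space. So do the *time-invariant* games, with parameters $(A,B^i,Q^i,R^i,Q^i_T)$. "Almost every" refers to Lebesgue measure. Theorems 1–3 hold in each of the two classes separately.

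## III. Efficiency and a folk theorem

Our first result says when robustness can remove the entire inefficiency of the game.

**Theorem 1 (threshold for efficiency).** *Fix weights $\alpha_i>0$ and $1\le k\le n$, and consider the condition*
$$D-d\ \ge\ \min\{d+k,\ n\}.\tag{7}$$

1. *If (7) holds, then for almost every game and $X_0\in\mathbb R^{n\times k}$, there are finite admissible penalties that implement the $\alpha$-optimum from every $x_0\in\operatorname{range}X_0$.*
2. *If (7) fails, there is a nonempty open set of games and matrices $X_0$ for which no admissible penalties do so.*
3. *In every game with $Q^i_t\succ0$ and $\operatorname{rank}B_t^{-i}=n$ for all $i,t$, some finite admissible penalties give $K^i_t=K^{*i}_t$ for all $i,t$.*

For a single initial state, (7) holds as soon as every player has fewer than half of the inputs. For two players, it requires each to have at least $n$ inputs. For $N\ge3$ single-input players and $n\ge N$, one choice of penalties generically serves an $(N-2)$-dimensional space of initial states.

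**Example 2 (motivating, continued).** In Example 1, write $M_t^i=m_t$. Then (3) gives $1/\tilde P^i_t=1/P^i_{t+1}-1/m_t$. Choose $(m_0,m_1,m_2)=(7/9,\,3/5,\,2)$. We obtain $(P_3^i,P_2^i,P_1^i)=(1,\,6/25,\,14/81)$ and
$$(\tilde P^i_2,\tilde P^i_1,\tilde P^i_0)=(2,\,2/5,\,2/9)=(P^*_3,P^*_2,P^*_1).$$
The equilibrium is the optimal regulator, and the social cost is exactly $2/13$.

The mechanism is not specific to optimal paths.

**Theorem 2 (folk theorem).** *Suppose that $\min\{n,D-d\}>d$.*

1. *For almost every game, initial state, and input sequence, and for every $\varepsilon>0$, there are finite admissible penalties that implement the sequence and satisfy $J^i\le C^i+\varepsilon$ for all $i$.*
2. *For almost every game and initial state, there are finite admissible penalties under which every player's robust cost, and hence their nominal cost, is strictly below their feedback Nash cost.*

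In Theorems 1 and 2 all players are robust, and each might prefer to drop their own precaution. The next result removes both features. Call $u_{T-1}$ a *Nash step* if it is a Nash equilibrium of the one-stage nominal game at $x_{T-1}$.

**Theorem 3 (one robust player, no regret).** *Let $T\ge2$, fix a player $\ell$, and put $r=\min\{n,D-d_\ell\}$. Suppose that the $N$ players can be divided into at most $d_\ell$ groups, each holding at most $r-d_\ell-1$ inputs. Then for almost every game, $x_0$, and $(u_0,\dots,u_{T-2})$, and for every $\varepsilon>0$, there are admissible penalties with $M^j=\infty$ for all $j\neq\ell$ such that:*

1. *they implement $u_0,\dots,u_{T-2}$, followed by the Nash step;*
2. *the equilibrium policies are also a Nash equilibrium of the nominal game started at $x_0$;*
3. *$J^\ell\le C^\ell+\varepsilon$.*

*In particular, for almost every time-invariant game and $x_0$, and every $\alpha$, there are $c>0$ and $\gamma\in(0,1)$ such that, for each $T\ge2$, penalties of this kind bring every $C^i$ within $c\gamma^T$ of its value at the $\alpha$-optimum.*

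The hypothesis holds if player $\ell$ has two inputs, there are at least eight other players with one input each, and $n\ge N-1$. Two actuators can thus steer an arbitrarily large population of ordinary players. We do not claim that this count is sharp. The restriction on the last input is necessary, because every Nash equilibrium path of the nominal game ends with a Nash step.

**Remark 2 (scope).** The penalties in these theorems depend on time and on the game. Except in Theorem 1(3), they also depend on the initial states. They are in general not diagonal and may be ill conditioned. The theorems therefore describe what the model of [1] can achieve, and do not assert that a constant scalar penalty achieves it. They also carry a warning. Under the condition of Theorem 2, almost any observed trajectory is consistent with strategic robustness, even when all nominal costs are known.

## IV. Proofs

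We prove Lemma 1, then two auxiliary lemmas, and then the theorems. For a matrix $G$ of full column rank, write $G^+=(G^\top G)^{-1}G^\top$.

### A. Proof of Lemma 1

Suppose that the robust costs-to-go at time $t+1$ are $\|x\|^2_{P^i_{t+1}}$, with $P^i_{t+1}\succeq0$. Let $y=A_tx_t+\sum_jB^j_tu^j_t$. Completing the square, as in $\mathcal H_\infty$ control [16], gives
$$\max_w\ \|y+B_t^{-i}w\|^2_{P^i_{t+1}}-\|w\|^2_{M^i_t}=\|y\|^2_{\tilde P^i_t},$$
with $w=0$ if $M^i=\infty$. Player $i$ therefore minimizes the strictly convex function $\|u^i_t\|^2_{R^i_t}+\|y\|^2_{\tilde P^i_t}$, whose first-order condition is (4). These conditions imply $\Lambda_ty=A_tx_t$, so their unique solution is $u^i_t=K^i_tx_t$, $y=F_tx_t$. The resulting value is
$$\|x_t\|^2_{P^i_t}=\|x_t\|^2_{Q^i_t}+\|u^i_t\|^2_{R^i_t}+\|x_{t+1}\|^2_{\tilde P^i_t}.$$

By backward induction, no other profile is subgame perfect. Conversely, against $K^{-i}$, the gains $K^i$ guarantee a penalized cost of at most $\|x_t\|^2_{P^i_t}$. Against any policy of player $i$, the stagewise maximizers $w$ enforce at least this cost. So the profile is subgame perfect. Summing the last display over $t$ gives (5). ∎

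### B. Generic choices and interpolation

Each $Z^i_t$ must satisfy equations and inequalities at time $t$ without making an earlier stage degenerate. The following device separates these tasks.

A *rational procedure* is a finite list of additions, multiplications, and matrix inversions. It acts on a parameter $\theta$ and on choices $\xi_1,\dots,\xi_L$, which it reads in this order. All of these range over finite-dimensional real vector spaces. The procedure *runs* at a point if every matrix that it inverts is invertible.

**Lemma 2 (generic choices).** *Suppose that a rational procedure runs at one point. Then almost every $\theta$ has the following property. If, whenever the procedure reaches $\xi_l$, we prescribe a nonempty open set $O_l$ depending on $\theta,\xi_1,\dots,\xi_{l-1}$, then it runs for some choices $\xi_l\in O_l$.*

*Proof.* By induction, every computed entry is a quotient of polynomials whose denominator is nonzero at the given point. Multiply all these denominators and the numerators of the determinants of the inverted matrices. This gives a polynomial $p\not\equiv0$ such that the procedure runs wherever $p\ne0$.

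The zero set of a nonzero polynomial is null, so $p(\theta,\cdot)\not\equiv0$ for almost every $\theta$. Suppose that $p$ is still not identically zero after $\xi_1,\dots,\xi_{l-1}$ are fixed. Then the procedure runs for some completion of these choices, so it reaches $\xi_l$. Almost every $\xi_l$, and hence some $\xi_l\in O_l$, keeps $p$ from vanishing identically. ∎

We use $\rho^i_t$ as coordinates in place of $R^i_t$, and write inputs as $u^i_t=-\rho^i_tv^i_t$. On the set of games, these changes of variables are diffeomorphisms and preserve null sets. The point in Lemma 2 need not describe a game. In particular, it may have $\rho=0$. All our points are time-invariant, so they serve for both classes in Remark 1.

**Lemma 3 (interpolation).** *Suppose that $\min\{n,D-d\}\ge d+k$. Let $\theta$ consist of the game, $X_0\in\mathbb R^{n\times k}$, and possibly further coordinates. Let $V^i_t\in\mathbb R^{d_i\times k}$ be computed from $\theta$ by a rational procedure that runs whenever $\rho=0$. Then for almost every $\theta$ and every $\varepsilon>0$, there are finite admissible penalties that, for all $c\in\mathbb R^k$, implement $u^i_t=-\rho^i_tV^i_tc$ from $X_0c$, with $J^i-C^i\le\varepsilon\|c\|^2$.*

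*Proof. Step 1: the procedure.* Put $X_{t+1}=A_tX_t-\sum_iB^i_t\rho^i_tV^i_t$. Going backward in time, form for each $i$
$$G=(B_t^{-i})^\top P^i_{t+1}\,[B^i_t,\ X_{t+1}],\qquad\Delta=V^i_t-B_t^{i\top}P^i_{t+1}X_{t+1}.$$
Partition $G^\top ZG$ into blocks of sizes $d_i$ and $k$. By (3), condition (4) holds for player $i$ and all $c$ exactly when
$$(G^\top Z^i_tG)_{12}=\Delta.\tag{8}$$
The procedure computes $G^+$, reads a symmetric matrix $\xi$, and sets
$$Z^i_t=\xi+G^{+\top}\begin{bmatrix}0&E\\E^\top&0\end{bmatrix}G^+,\qquad E=\Delta-(G^\top\xi G)_{12}.$$
This matrix satisfies (8), and it equals $\xi$ if $\xi$ does. After treating all players, the procedure performs one step of (3).

*Step 2: the open sets.* For large $s$, the matrix
$$G^{+\top}\begin{bmatrix}sI&\Delta\\\Delta^\top&\frac{\varepsilon}{2T}I\end{bmatrix}G^++(I-GG^+)$$
is positive definite and satisfies (8). Hence the choices $\xi$ that give $Z^i_t\succ0$ and $(G^\top Z^i_tG)_{22}\prec(\varepsilon/T)I$ form a nonempty open set. If the procedure runs with such choices, Lemma 1 gives the conclusion.

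*Step 3: a point where it runs.* Take $\rho=0$, $A=I$, and $Q^i=Q^i_T=I$. Choose a subspace $\mathcal V\subseteq\mathbb R^n$ of dimension $d+k$. Place all columns of $X_0,B^1,\dots,B^N$ in $\mathcal V$, so that any $d+k$ of them are independent. Then $\Lambda_t=F_t=I$ and $X_t=X_0$. Also $\operatorname{range}B^{-i}=\mathcal V$, since $D-d_i\ge d+k$.

If $P^i_{t+1}\succ0$ and $Ga=0$, then $[B^i,X_0]a\in\mathcal V$ is $P^i_{t+1}$-orthogonal to $\mathcal V$, so $a=0$. Thus $G^+$ exists. By Step 2 we may choose $Z^i_t\succ0$, which gives $P^i_t\succ0$. By induction the procedure runs, and Lemma 2 applies. ∎

### C. Proof of Theorem 1

*Part 3.* We show by backward induction that $0\prec\alpha_iP^i_t\prec P^*_t$. This holds at $t=T$. Assume it at $t+1$. The matrix $G=(B_t^{-i})^\top P^i_{t+1}$ has full column rank, and
$$Z^i_t=G^{+\top}\big(\alpha_i^{-1}P^*_{t+1}-P^i_{t+1}\big)G^++(I-GG^+)\succ0$$
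gives $\tilde P^i_t=\alpha_i^{-1}P^*_{t+1}$. Then $\Lambda_t$ is the identity plus a product of two positive semidefinite matrices, so it is invertible. Comparing (3) with (6) gives $F_t=F_t^*$ and $K^i_t=K_t^{*i}$. Since $P_t^*$ is the weighted cost-to-go of these gains,
$$P^*_t-\alpha_iP^i_t=\sum_{j\ne i}\alpha_j\big(Q^j_t+K_t^{j\top}R^j_tK^j_t\big)\succ0 .$$
Also $P^i_t\succeq Q^i_t\succ0$, which completes the induction.

*Part 1.* If $D-d\ge n$, then Part 3 applies to almost every game. Otherwise, (7) gives $n>D-d\ge d+k$. Apply Lemma 3 with
$$V^i_t=\alpha_i^{-1}B_t^{i\top}P^*_{t+1}F^*_t\cdots F^*_0X_0 .$$
These matrices are computed by (6), which runs when $\rho=0$.

*Part 2.* Let $d_i=d$ and $r=D-d$. Since (7) fails, $2\le r+1\le\min\{d+k,n\}$. Choose $1\le d'\le d$ and $1\le k'\le k$ with $d'+k'=r+1$. Write $X_T=F^*_{T-1}\cdots F^*_0X_0$, which can be prescribed freely when all $A_t$ are invertible. Put
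$$h=(B_{T-1}^{-i})^\top Q^i_TB_{T-1}^i,\qquad g=(B_{T-1}^{-i})^\top Q^i_TX_T .$$
If admissible penalties implement the $\alpha$-optimum on $\operatorname{range}X_0$, then (4) and (6) at time $T-1$ give
$$h^\top Z^i_{T-1}\,g=\sum_{j\ne i}\frac{\alpha_j}{\alpha_i}\,B_{T-1}^{i\top}Q^j_TX_T .\tag{9}$$

Consider a time-invariant game with $A=I$, $Q^i_T=I$, and $B^{-i}=[e_1,\dots,e_r]$. Let the first $d'$ columns of $B^i$, followed by the first $k'$ columns of $X_T$, be
$$e_1,\ \dots,\ e_r,\ e_1+e_{r+1}.$$
For $j\ne i$, choose $Q^j_T\succ0$ with $e_1^\top Q^j_T(e_1+e_{r+1})<0$.

The corresponding $r+1$ columns of $[h,g]$ form the matrix $[I_r,e_1]$. It has full row rank, so its kernel is a line that varies continuously with the data. Hence, near this point, there are continuous vectors $a,c$ with $ha=gc$, and at the point itself $B^ia=e_1$ and $X_Tc=e_1+e_{r+1}$.

Multiply (9) by $a^\top$ on the left and $c$ on the right. The left side becomes $\|ha\|^2_{Z^i_{T-1}}\ge0$. The right side is negative throughout a neighborhood of the point. So (9) has no admissible solution there. ∎

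### D. Proof of Theorem 2

Part 1 is Lemma 3 with $k=1$, taking the vectors $V^i_t=v^i_t$ as further coordinates of $\theta$.

For Part 2, suppose that no input sequence gives every player a strictly lower cost than the feedback Nash path. The costs are convex in the input sequence. By the separating hyperplane theorem, the Nash path then minimizes $\sum_j\beta_jC^j$ for some nonzero $\beta\ge0$. Subtract $\beta_i$ times player $i$'s own first-order condition in $u^i_{T-1}$ from that of the weighted sum. This gives
$$\sum_{j\ne i}\beta_j\,b_i^\top Q^j_Tx_T=0\qquad\text{for all }i,$$
where $b_i$ is the first column of $B^i_{T-1}$. So the $N\times N$ matrix with zero diagonal and off-diagonal entries $b_i^\top Q^j_Tx_T$ is singular.

Consider the procedure that performs (3) with $Z=0$ and then inverts this matrix. It runs at $\rho=0$, $A=Q_T^j=I$, $b_i=x_0=e_1$, where the matrix is $\mathbf 1\mathbf 1^\top-I$. Hence, for almost every game and $x_0$, the feedback Nash equilibrium exists and a nonempty open set of input sequences improves strictly on it for all players. By Part 1 and Fubini's theorem, for almost every game and $x_0$ this set contains a sequence to which Part 1 applies. Take $\varepsilon$ smaller than every player's improvement. ∎

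### E. Proof of Theorem 3

We take $Z^j=0$ for $j\ne\ell$. The matrix $Z^\ell_t$ will produce the input of player $\ell$ at time $t$ and the incentives of all players at time $t-1$.

*Step 1: sufficient conditions.* Let $\theta$ consist of the game, $x_0$, and $v_0,\dots,v_{T-2}$. These determine $x_1,\dots,x_{T-1}$. The Nash step is given by
$$x_T=\Big(I+\sum_jY^j_{T-1}Q^j_T\Big)^{-1}A_{T-1}x_{T-1},\qquad v^j_{T-1}=B_{T-1}^{j\top}Q^j_Tx_T .$$
Along this target path, define
$$\lambda^j_T=Q^j_Tx_T,\qquad\lambda^j_t=Q^j_tx_t-K_t^{j\top}v^j_t+F_t^\top\lambda^j_{t+1}.$$
We claim that statements 1 and 2 follow if, for all $t$,
$$(\mathrm a_t)\quad B_t^{\ell\top}\tilde P^\ell_tx_{t+1}=v^\ell_t,\qquad\qquad(\mathrm b_t)\quad B_t^{j\top}\lambda^j_{t+1}=v^j_t\ \text{ for all }j.$$

Let $\hat P^j_t$ be the nominal cost-to-go matrix of player $j$ under the gains $K$. For $j\ne\ell$ we have $\hat P^j_{t+1}=P^j_{t+1}=\tilde P_t^j$. Suppose that $\lambda^j_{t+1}=\hat P^j_{t+1}x_{t+1}$ for all $j$, as is true for $t=T-1$. Then $(\mathrm a_t)$ and $(\mathrm b_t)$ imply (4), so $K^j_tx_t=u^j_t$ and $F_tx_t=x_{t+1}$. The recursion
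$$\hat P^j_t=Q^j_t+K_t^{j\top}R^j_tK^j_t+F_t^\top\hat P^j_{t+1}F_t$$
now gives $\lambda^j_t=\hat P^j_tx_t$. Induction proves statement 1.

From $x_0$, any deviation of player $j$ has the same effect as adding constants $a_0,\dots,a_{T-1}$ to their feedback law. The cost $C^j$ is convex in these constants. Its gradient in $a_t$ at zero is $2(R^j_tu^j_t+B_t^{j\top}\lambda^j_{t+1})$, which vanishes by $(\mathrm b_t)$. This proves statement 2.

Condition $(\mathrm b_{T-1})$ holds by construction. It remains to choose $Z^\ell_t$ so that $(\mathrm a_t)$ holds and, if $t\ge1$, so does $(\mathrm b_{t-1})$.

*Step 2: a change of variables makes the conditions linear.* Fix $t$, drop this index, and write $P^j=P^j_{t+1}$ and $y=x_{t+1}$. Define
$$\Lambda_\circ=I+\sum_jY^jP^j,\qquad F_\circ=\Lambda_\circ^{-1}A,\qquad\Gamma=(B^{-\ell})^\top P^\ell,$$
$$E=\Gamma F_\circ,\qquad\Psi=\Gamma\Lambda_\circ^{-1}B^\ell\rho^\ell,\qquad G=[h,g]=\Gamma[B^\ell,y],\qquad\delta=v^\ell-B^{\ell\top}P^\ell y .$$
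With $W=Z^\ell h$, we have $B^{\ell\top}\tilde P^\ell=B^{\ell\top}P^\ell+W^\top\Gamma$. Thus $(\mathrm a_t)$ reads $W^\top g=\delta$, and $\Lambda=\Lambda_\circ+B^\ell\rho^\ell W^\top\Gamma$.

We look for $W$ in the form
$$W^\top=(I-\Theta\Psi)^{-1}\Theta,\qquad\Theta\in\mathbb R^{d_\ell\times(D-d_\ell)}.$$
The matrix $F=F_\circ-\Lambda_\circ^{-1}B^\ell\rho^\ell\Theta E$ satisfies $\Gamma F=(I-\Psi\Theta)E$. Hence $W^\top\Gamma F=\Theta E$ and $\Lambda F=A$. So $F$ is the closed-loop matrix in (3), and
$$K^j=-\rho^jB^{j\top}P^jF-\mathbb 1_{j=\ell}\,\rho^\ell\Theta E .$$
It follows that $\lambda^j_t=Q^jx_t+F_\circ^\top\eta^j+(\Theta E)^\top\omega^j$, where
$$\eta^j=\lambda^j_{t+1}+P^jB^j\rho^jv^j,\qquad\omega^j=\rho^\ell\big(\mathbb 1_{j=\ell}\,v^\ell-B^{\ell\top}\Lambda_\circ^{-\top}\eta^j\big).$$

For a symmetric matrix $\Sigma$, consider the equations
$$\begin{aligned}
\Theta\,\big(G+\Psi[\Sigma,\delta]\big)&=[\Sigma,\delta],\\
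\omega^{j\top}\Theta EB^j_{t-1}&=v_{t-1}^{j\top}-\big(Q^jx_t+F_\circ^\top\eta^j\big)^\top B^j_{t-1}\qquad(j=1,\dots,N).
\end{aligned}\tag{10}$$
The first line is equivalent to $W^\top h=\Sigma$ together with $(\mathrm a_t)$. The second is $(\mathrm b_{t-1})$, and is omitted when $t=0$. Both are linear in $\Theta$. We abbreviate (10) as $\mathcal L_t\Theta=b$.

*Step 3: the procedure and the open sets.* At time $t$, the procedure reads $\Sigma$ and computes $\Theta=\mathcal L_t^\top(\mathcal L_t\mathcal L_t^\top)^{-1}b$, then $W$ and $h^+$. It next reads a symmetric $\xi$, sets
$$Z^\ell=Wh^++(Wh^+)^\top-h^{+\top}\Sigma h^++(I-hh^+)\,\xi\,(I-hh^+),$$
and performs one step of (3). Since $W^\top h=\Sigma$, this matrix satisfies $Z^\ell h=W$. It equals $\xi$ whenever $\xi h=W$.

Take $\Sigma$ in the nonempty open set where $\Sigma\succ0$ and $\delta^\top\Sigma^{-1}\delta<\varepsilon/T$. For $\tau>0$, the matrix
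$$Z=W\Sigma^{-1}W^\top+\tau(I-hh^+)$$
satisfies $Zh=W$. It is positive definite, because $z^\top Zz=0$ forces $z=ha$ and $\Sigma a=W^\top z=0$. For small $\tau$ it also satisfies $g^\top Zg<\varepsilon/T$.

So the choices $\xi$ that give $Z^\ell\succ0$ and $g^\top Z^\ell g<\varepsilon/T$ form a nonempty open set. By (5), such choices give statement 3. By Lemma 2, we only need one point at which the procedure runs.

*Step 4: reduction to one stage.* Take time-invariant data for which (3) is defined with $Z=0$. Let the target be the resulting Nash path, with $v^j_t=B^{j\top}P^j_{t+1}x_{t+1}$, and let all $\Sigma$ and $\xi$ vanish. Provided that each $\mathcal L_t$ is onto, backward induction gives
$$\lambda^j_{t+1}=P^j_{t+1}x_{t+1},\qquad\delta=0,\qquad b=0,\qquad\Theta=0,\qquad Z^\ell=0 .$$
Surjectivity also implies that $G$ has full column rank, so the procedure runs.

At such a point, $\mathcal L_t$ for $t\ge1$ is the map
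$$\mathcal L:\ \Theta\mapsto\big(\Theta G,\ (\omega^{j\top}\Theta EB^j)_j\big),$$
and $\mathcal L_0$ is its first component. The map $\mathcal L$ is a rational function of $\zeta=(A,B,\rho,(P^j)_j,y)$. Indeed,
$$\omega^j=-\rho^\ell B^{\ell\top}\Lambda_\circ^{-\top}(I+P^jY^j)P^jy\quad(j\ne\ell),\qquad
\omega^\ell=\rho^\ell B^{\ell\top}\Lambda_\circ^{-\top}\sum_{j\ne\ell}P^jY^jP^\ell y .$$

It suffices to find one $\zeta$, with symmetric but possibly indefinite $P^j$, at which $\mathcal L$ is onto. To see this, fix $t$. At $A=I$ and $\rho=0$ we have $P^j_{t+1}=Q^j_T+(T-t-1)Q^j$ and $x_{t+1}=x_0$. So the map from the game and $x_0$ to the value of $\zeta$ at stage $t$ is a submersion there, and its image contains an open set. If $\det(\mathcal L\mathcal L^\top)$ is a nonzero rational function of $\zeta$, its value at stage $t$ is therefore a nonzero rational function of the game and $x_0$. These $T$ functions are simultaneously defined and nonzero almost everywhere.

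*Step 5: a stage at which $\mathcal L$ is onto.* Fix a player $s\ne\ell$ and a subspace $\mathcal V$ of dimension $r$. Place $y$ and all columns of $B^1,\dots,B^N$ in $\mathcal V$, so that any $r$ of them are independent and $z=B^sB^{s\top}y\ne0$. Then $\operatorname{range}B^{-\ell}=\mathcal V$. Take $P^\ell=I$, $\rho^\ell=\tau I$, $\rho^s=\tau I$, and all other $\rho^j=0$. As $\tau\to0$,
$$E\to(B^{-\ell})^\top A,\qquad\tau^{-1}\omega^j\to-B^{\ell\top}P^jy\quad(j\ne\ell),\qquad\tau^{-2}\omega^\ell\to B^{\ell\top}P^sz .$$
Surjectivity is an open property and is unaffected by rescaling the $\omega^j$. So we may work with these limits.

Since $d_\ell+d_s+1\le r$, the columns of $[B^\ell,y,z]$ are independent. For $j\ne\ell$, the block $B^{\ell\top}P^j[y,z]$ can thus be prescribed freely by the choice of a symmetric $P^j$. Number the groups by $q=1,\dots,d_\ell$, allowing empty groups. Choose the $P^j$ so that the limit of the rescaled $\omega^j$ is the unit vector $e_q$ for every player $j$ in group $q$, including $j=\ell$.

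The limiting map then splits over the rows of $\Theta$. It multiplies row $q$ by
$$(B^{-\ell})^\top\big[B^\ell,\ y,\ AB^{(q)}\big],\tag{11}$$
where $B^{(q)}$ collects the input matrices of group $q$. The map is onto if each matrix (11) has full column rank.

The columns of $B^{(q)}$ are independent, and there are at most $r-d_\ell-1$ of them. Some $A$ therefore sends them to vectors of $\mathcal V$ that are independent together with the columns of $[B^\ell,y]$. As $(B^{-\ell})^\top$ is injective on $\mathcal V$, (11) has full column rank for this $A$, and hence for almost every $A$. One $A$ thus serves all groups. This proves statements 1–3.

*Step 6: efficiency.* Almost every time-invariant game is controllable by the players jointly. Then $P^*_t\preceq\kappa I$, with $\kappa$ independent of $t$ and $T$. Choose $0<\mu<\kappa$ with $\sum_i\alpha_iQ^i\succeq\mu I$. Along the $\alpha$-optimum,
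$$\|x_{t+1}\|^2_{P^*_{t+1}}\le(1-\mu/\kappa)\,\|x_t\|^2_{P^*_t}.$$
Since $P^*_{T-1}\succeq\mu I$, we get $\|x_{T-1}\|^2=O(\gamma^T)$ with $\gamma=1-\mu/\kappa$.

Replacing the last input by the Nash step changes each cost by $O(\|x_{T-1}\|^2)$. By Fubini's theorem, for almost every game and $x_0$, the sequences $(u_0,\dots,u_{T-2})$ covered by statements 1–3 are dense for every $T$. Continuity of the costs completes the proof. ∎

## V. Example: network consensus

The network game of [1] has singular state costs, so it is not covered by the generic results. We show directly that scalar penalties reach its Pareto frontier.

Consider a simple undirected graph on $N$ nodes, none isolated. Let $A_{ii}=2/3$, let $A_{ij}=1/(3\deg i)$ for neighbors $j$ of $i$, and let all other entries vanish. Since $A\mathbf 1=\mathbf 1$, we may measure the state relative to the common target $\bar x$. The game is then
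$$x_{t+1}=Ax_t+u_t,\qquad x_0=-\bar x\mathbf 1,\qquad C^i=(x^i_T)^2+\sum_t(u^i_t)^2 .$$
Put $f_0=1$ and $f_{k+1}(a)=af_k(a)/(1+f_k(a))$. Let $\Phi_k=f_k(A)$ and $\varphi^i_k=(\Phi_k)_{ii}$.

**Proposition 4 (scalar penalties).** *For every such graph and every $T$, let $M^i_t=m^i_tI$, where $m^i_{T-1}>0$ is arbitrary and*
$$m^i_{T-1-k}=\frac{\sum_{j\ne i}(\Phi_k)_{ij}^2}{\varphi^i_{k-1}/(1+\varphi^i_{k-1})-\varphi^i_k},\qquad1\le k\le T-1.\tag{12}$$
*These penalties are admissible. They implement the $\alpha$-optimum for $\alpha_i=\deg i$, at which every player has nominal cost $\bar x^2/(T+1)$. On a regular graph, this is the social optimum.*

*Proof. Step 1: positivity.* The matrix $A$ is diagonally similar to a symmetric matrix with spectrum in $[1/3,1]$. Hence $\varphi^i_k=\int f_k\,d\nu_i>0$ for a probability measure $\nu_i$ on this interval with mean $2/3$. By Jensen's inequality,
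$$\varphi^i_k<\int\frac{f_{k-1}}{1+f_{k-1}}\,d\nu_i\le\frac{\varphi^i_{k-1}}{1+\varphi^i_{k-1}} .$$
So the denominator in (12) is positive, and $\varphi^i_k<1/(k+1)$ for $k\ge1$. Each row of $\Phi_k$ sums to $f_k(1)=1/(k+1)$, so the numerator is positive too.

*Step 2: the equilibrium.* Let $t=T-1-k$ and $p_k^i=\Phi_k^\top e_i$. We claim that $\tilde P^i_t=p^i_kp_k^{i\top}/\varphi^i_k$. For $k=0$ this holds, because the adversary cannot affect $x^i_T$ in the last step.

If the claim holds for $k$, then $\Lambda_t=I+\Phi_k$ is invertible and $\Phi_kF_t=\Phi_{k+1}$. Consequently,
$$K^i_t=-p_{k+1}^{i\top},\qquad P^i_t=(1+1/\varphi^i_k)\,p^i_{k+1}p_{k+1}^{i\top}.$$
For a cost-to-go matrix $c\,pp^\top$ and a penalty $mI$, the maximization in the proof of Lemma 1 is strictly concave exactly when
$$\frac1{\tilde c}:=\frac1c-\frac1m\sum_{j\ne i}p_j^2>0,$$
and it then yields $\tilde c\,pp^\top$. With $c=1+1/\varphi^i_k$ and $p=p^i_{k+1}$, formula (12) gives $1/\tilde c=\varphi^i_{k+1}$. This proves the claim and admissibility.

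*Step 3: optimality.* The equilibrium is $u_t=-\Phi_{T-t}x_t$. From $x_0=-\bar x\mathbf 1$, it gives $u_t=-x_T=\bar x\mathbf 1/(T+1)$, and so $C^i=\bar x^2/(T+1)$.

Let $\pi$ be the degree vector normalized to sum to one. Then $\pi^\top A=\pi^\top$, so every input sequence satisfies $\sum_t\pi^\top u_t-\pi^\top x_T=\bar x$. Convexity and the Cauchy–Schwarz inequality give
$$\sum_i\pi_iC^i\ \ge\ (\pi^\top x_T)^2+\sum_t(\pi^\top u_t)^2\ \ge\ \frac{\bar x^2}{T+1}.$$
The equilibrium attains this bound. ∎

On the five-node star of [1], with $\bar x=5$ and $T=20$, every node pays $25/21\approx1.19$. The Nash cost reported there for the central node is $2.39$.
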